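# Protecting Every Short Change to a Record: Adaptive Queries under Partial Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Partial differential privacy assigns a separate parameter $\varepsilon(u,v)$ to each way of replacing a record $u$ by a record $v$. We ask which assignments are attainable when a curator must answer arbitrary, adaptively chosen counting queries about $n$ records of $d$ bits. At constant average error, and up to a factor $O(\log^2 d)$, they are exactly those for which $(n\varepsilon)^2$ satisfies Kraft's inequality. Thus a single mechanism protects every change that can be described and undone with $s$ bits, with parameter about $\sqrt{s}/n$, however many attributes the change touches. We also give a version with maximum error.

## 1 Introduction

Differential privacy (DP) [DMNS06] describes the protection of a person by one number, which covers the worst possible change to that person's record. Ghazi, Kumar, Manurangsi, and Steinke [GKMS22] proposed reporting more. Their *partial DP* gives each change its own parameter, so that a large per-person parameter can be accompanied by a small per-attribute one. They showed that the two can be far apart for marginals, histograms, and robust halfspaces.

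Their definition allows any metric on records, but their algorithms use the Hamming metric and exploit the structure of the task. For example, their gains for marginals come from each query reading few attributes. They also point out that the Hamming metric can be the wrong choice: in a location history, one secret such as a home address appears in many attributes.

A curator may know neither what analysts will ask nor how secrets are spread over attributes. The standard tool for arbitrary adaptive queries is private multiplicative weights (PMW) [HR10]. For $d$-bit records its guarantee is about $\sqrt d/n$, whether one bit changes or all of them do. This leads to our question: *Which privacy metrics can be attained while answering whatever is asked, and must the curator choose among them?*

### 1.1 Contributions

Let $\mathcal X$ be the record domain and let $L\approx\log\log|\mathcal X|$, so that $L\approx\log d$ for $d$-bit records. Think of $\kappa(u,v)$ as the number of bits needed to specify either record given the other.

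(i) For every such $\kappa$, we answer any number of adaptive queries with average error $\alpha$, under the concentrated partial DP of [GKMS22], with
$$\varepsilon(u,v)=O\Big(\frac{L^2\sqrt{\kappa(u,v)}}{\alpha^2n}\Big)\quad\text{for all pairs }u,v\text{ at once}$$
(Theorem 4). Conversely, every attainable metric is at least a constant times $\sqrt\kappa/n$ for some such $\kappa$ (Theorem 9). It follows that attainable metrics can be combined at little cost (Corollary 10).

(ii) We obtain *maximum* error $\alpha$ on $k$ adaptive queries for one more factor, roughly $L+\log(k/\alpha)$ (Theorem 5). Here the guarantee covers Rényi orders up to $n/\mathrm{polylog}$. For per-attribute privacy we remove this restriction: $\mathrm{polylog}(d)\cdot\log k$ records suffice at constant $\alpha$ and $\varepsilon_0$ (Theorem 11), whereas PMW uses about $\sqrt d\log k$.

(iii) We derive nearly optimal guarantees for every number of changed attributes simultaneously, for unequal attribute budgets, and for secrets repeated across attributes (Section 5).

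| Change to a $d$-bit record | PMW | This paper (one mechanism) | Lower bound |
|---|---|---|---|
| One attribute | $\sqrt d$ | $\log^{2.5}d$ | $\sqrt{\log d}$ |
| Up to $r$ attributes | $\sqrt d$ | $\sqrt{r\log(2d/r)}\,\log^2d$ | $\sqrt{r\log(2d/r)}$ |
| One of $2^s$ reversible edits | $\sqrt d$ | $\sqrt s\,\log^2 d$ | $\sqrt s$ |
| Whole record | $\sqrt d$ | $\sqrt d\,\log^2d$ | $\sqrt d$ |

*Table 1: The privacy parameter times $n$, for $k\ge d$ arbitrary queries and small constant average error. Constants are omitted, as are logarithms for PMW. The lower bound for edits assumes that they have distinct results on some record.*

## 2 Formal Definitions & Basic Properties

Throughout, $2\le|\mathcal X|<\infty$ and $\log$ is base two. For $f:\mathcal X\to\mathbb R$ and a dataset $x\in\mathcal X^n$, write $f(x)=\frac1n\sum_i f(x_i)$.

An analyst asks queries $q_1,\dots,q_k:\mathcal X\to[0,1]$ and sees the answer $a_t\in[0,1]$ before choosing $q_{t+1}$. We write $M(x)$ for the analyst's view. All guarantees must hold for every analyst and every dataset. The *average error* is $\mathbb E\big[\frac1k\sum_t|a_t-q_t(x)|\big]$, and the *maximum error* is $\max_t|a_t-q_t(x)|$.

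The Rényi divergence of order $\lambda>1$ is $D_\lambda(P\|Q)=\frac1{\lambda-1}\ln\sum_oP(o)^\lambda Q(o)^{1-\lambda}$. A *privacy metric* is a symmetric positive function $\varepsilon$ on pairs of distinct records. We do not need the triangle inequality.

**Definition 1 (Partial CDP [GKMS22]).** A mechanism is *$\varepsilon$-$\nabla$CDP* if, whenever $x'$ arises from $x$ by replacing one record $u$ with $v$,
$$D_\lambda(M(x)\|M(x'))\le\tfrac\lambda2\,\varepsilon(u,v)^2\qquad\text{for all }\lambda>1.$$
It is *$\varepsilon$-$\nabla$CDP up to order $\omega$* if this holds for $1<\lambda\le\omega$.

A constant metric gives $\frac12\varepsilon^2$-zCDP [BS16]. The metric $\varepsilon_0\|u-v\|_0$ gives per-attribute privacy, written $\varepsilon_0$-$\nabla_0$CDP. Bounding the order follows truncated CDP [BDRS18]. By [Mir17, Proposition 3], it still gives each pair an $(\varepsilon',\delta)$-DP guarantee with
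$$\varepsilon'=\tfrac12\varepsilon^2+\varepsilon\sqrt{2\ln(1/\delta)}+\frac{\ln(1/\delta)}{\omega-1},\qquad \varepsilon=\varepsilon(u,v).$$

If a Rényi bound holds for every fixed value of some data-independent randomness, then it holds unconditionally. We may therefore take the analyst to be deterministic.

### 2.1 Code Lengths and Growth

**Definition 2.** A *code length* is a symmetric function $\kappa\ge1$ on pairs of distinct records that satisfies Kraft's inequality
$$\sum_{v\ne u}2^{-\kappa(u,v)}\le1\qquad\text{for every }u.$$
For a privacy metric $\varepsilon$, let $B(u,\rho)=\{u\}\cup\{v:\varepsilon(u,v)\le\rho\}$. The *growth* of $\varepsilon$ is
$$\Gamma(\varepsilon)=\max_{u\in\mathcal X,\ \rho>0}\frac{\sqrt{\log|B(u,\rho)|}}{\rho}.$$

**Lemma 3.** (a) If $G\ge\Gamma(\varepsilon)$, then $2G^2\varepsilon^2$ is a code length. (b) If $\kappa_1,\dots,\kappa_N$ are code lengths, then so is $\log N+\min_j\kappa_j$.

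*Proof.* If $v$ is the $j$th closest other record to $u$, then $|B(u,\varepsilon(u,v))|\ge j+1$, so $2G^2\varepsilon(u,v)^2\ge2\log(j+1)$. Part (a) follows from $\sum_{j\ge1}(j+1)^{-2}<1$. For (b), note that $2^{-\log N-\min_j\kappa_j}\le\frac1N\sum_j2^{-\kappa_j}$. ∎

## 3 Related Work

**Definitions.** Partial DP belongs to the same family as metric DP [CABP13] and Blowfish privacy [HMD14]. Kraft's inequality, as a condition on distances, comes from the theory of information distance [BGLVZ98].

**Algorithms.** The query algorithms of [KPAK18] and [GKMS22] gain from queries that vary little between nearby records or that read few attributes. They give no improvement for queries that are sensitive to every attribute.

The closest result we know is due to Ghazi, Kamath, Kumar, Manurangsi, Meka, and Zhang [GKKMMZ24]. When each record has a public part and a private part, they run PMW with only the private domain in the bound. The public part tells their mechanism which small set of alternatives to consider for each person. In our setting nothing need be public, and the set of records near a person is itself secret. Their bound, and PMW for the constant metric, are better than ours by a factor $L^2$ in those special cases.

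Under standard DP, adaptive queries can be exponentially harder than queries given in advance [BSU17]. See [NT26] for recent work on adaptive release in that model.

**Techniques.** We use exponentially weighted averaging for exp-concave losses [KW99]. The observation that two good forecasters must nearly agree, since their midpoint would otherwise beat them, is a form of Jeffreys's law [Vov09]. Repeatedly reweighting an electrical network recalls [CKMST11]. Lemma 8 is a variant of individual privacy accounting [FZ21, KMS21] and target charging [CL23]. The lower bound is the standard fingerprinting argument [BUV14, DSSUV15], applied to a ball. To our knowledge, the smoother and the tower built from it are new.

## 4 Answering Adaptive Queries

Fix a code length $\kappa$ and $\alpha,\beta\in(0,1)$. Set
$$L=\lceil\log\log|\mathcal X|\rceil+1,\qquad\gamma=\frac\alpha5,\qquad\tau=\frac\gamma L,\qquad H=\frac1{\gamma\tau},\qquad b=\ln\frac{2L(k+2^{L+2}H)}\beta .$$
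Thus $b=O(L+\log(k/\alpha\beta))$.

**Theorem 4 (Average error).** For all $n$ and $k$, there is a mechanism that answers $k$ adaptive queries with average error at most $\alpha$ and is $\varepsilon$-$\nabla$CDP for
$$\varepsilon(u,v)=\frac{125\,L^2\sqrt{\kappa(u,v)}}{\alpha^2n}.$$

**Theorem 5 (Maximum error).** For all $n$ and $k$, there is a mechanism that answers $k$ adaptive queries with maximum error at most $3\alpha/5$ with probability at least $1-\beta$, and is $\varepsilon$-$\nabla$CDP up to order $\omega$ for
$$\varepsilon(u,v)=\frac{500\,bL^2\sqrt{\kappa(u,v)}}{\alpha^2n},\qquad\omega=\frac{\alpha n}{60\,bL}.$$

The idea is as follows. PMW makes about $\log|\mathcal X|$ updates, and each one may fully distinguish $u$ from $v$. We feed it *smoothed* queries, whose squared differences between $u$ and $v$ sum to a multiple of $\kappa(u,v)$, however many updates occur.

Smoothing can change the value of a query on the data, so the smoother must be corrected, and this costs privacy too. However, supporting $T$ updates requires only about $T/2$ corrections. We make those corrections through a second smoother, its corrections through a third, and so on. After $L$ halvings, few enough remain to be paid for in full.

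### 4.1 The Smoother

We use three losses on $[0,1]$:
$$\phi_s(y)=\gamma y^2-sy\quad(s=\pm1),\qquad\phi_0(y)=\tfrac\tau2y^2.$$
Each has leading coefficient at least $\tau/2$, and $|\phi_{\pm1}'|\le1+2\gamma\le1.4$. Each also satisfies $\gamma(\phi')^2\le\phi''$, so $e^{-\gamma\phi}$ is concave.

A *smoother* keeps a weight $w(u)$ for each record and a weight $c(u,v)=c(v,u)$ for each pair. Initially $w(u)=1$ and $c(u,v)=2^{-\kappa(u,v)}$. Let $W(u)=w(u)+\sum_{v\neq u}c(u,v)$. On input $f:\mathcal X\to[0,1]$, the smoother outputs the solution $g$ of
$$g(u)=\frac{w(u)}{W(u)}f(u)+\sum_{v\ne u}\frac{c(u,v)}{W(u)}\cdot\frac{g(u)+g(v)}2\qquad(u\in\mathcal X).\tag{1}$$
The right side maps $[0,1]^{\mathcal X}$ to itself. Since $w>0$, it is a contraction in the maximum norm, so there is a unique solution $g\in[0,1]^{\mathcal X}$.

Computing an output does not change the weights. An *update* with input $f$, its output $g$, and loss $\phi$ sets
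$$w(u)\leftarrow w(u)\,e^{-\gamma\phi(f(u))},\qquad c(u,v)\leftarrow c(u,v)\,e^{-\gamma\phi\left(\frac{g(u)+g(v)}2\right)}.$$
Each record thus acts as a forecaster. Its experts are the input value and the midpoints between its own forecast and those of the other records.

**Lemma 6.** For any sequence of updates $(f^t,g^t,\phi^t)$ and any records $u\ne v$,
$$\sum_t\big[\phi^t(g^t(u))-\phi^t(f^t(u))\big]\le\frac1\gamma\qquad\text{and}\qquad\sum_t\big(g^t(u)-g^t(v)\big)^2\le12H\kappa(u,v).$$

*Proof.* By (1) and the concavity of $e^{-\gamma\phi}$, an update multiplies $W(u)$ by at most $e^{-\gamma\phi(g(u))}$. Initially $W(u)\le2$, by Kraft's inequality. Writing $\Phi(u)=\sum_t\phi^t(g^t(u))$, the final weights therefore satisfy
$$W(u)\le2e^{-\gamma\Phi(u)}.\tag{2}$$
The first claim follows because $W(u)\ge w(u)=\exp\big(-\gamma\sum_t\phi^t(f^t(u))\big)$.

For the second claim, each loss satisfies
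$$\phi\Big(\frac{y+y'}2\Big)\le\frac{\phi(y)+\phi(y')}2-\frac\tau8(y-y')^2.$$
With $S=\sum_t(g^t(u)-g^t(v))^2$, this gives
$$c(u,v)\ge2^{-\kappa(u,v)}\exp\Big(-\gamma\frac{\Phi(u)+\Phi(v)}2+\frac{\gamma\tau}8S\Big).$$
The weight $c(u,v)$ is a term of both $W(u)$ and $W(v)$. Hence (2) gives
$$c(u,v)\le\sqrt{W(u)W(v)}\le2\exp\Big(-\gamma\frac{\Phi(u)+\Phi(v)}2\Big).$$
Comparing the two bounds, $S\le8\ln2\cdot H(\kappa(u,v)+1)\le12H\kappa(u,v)$. ∎

### 4.2 A Tower of Smoothers

Levels $1,\dots,L-1$ are separate smoothers. Level $L$ is ordinary multiplicative weights. It keeps weights $\pi(u)$, initially $1$, and on input $f$ outputs the constant function $\sum_u\pi(u)f(u)/\sum_u\pi(u)$. Its update multiplies $\pi(u)$ by $e^{-\gamma\phi(f(u))}$.

To *evaluate* a query $q$, set $f_0=q$ and let $f_\ell$ be the output of level $\ell$ on input $f_{\ell-1}$. The constant $f_L$ is the proposed answer. For $\ell\in[L]$ and $s=\pm1$, define the *gap*
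$$z_{\ell,s}(u)=\phi_s(f_\ell(u))-\phi_s(f_{\ell-1}(u)).$$

After an evaluation we may make one *correction* $(\ell,s)$. It updates level $\ell$ with loss $\phi_s$ and, if $\ell\ge2$, level $\ell-1$ with loss $\phi_0$. Both updates use the inputs and outputs of that evaluation. Let $h_\ell$ count the corrections at level $\ell$ so far, and put $h_{L+1}=0$.

For a pair $u\ne v$, the *sensitivity* of a correction at level $\ell$ is
$$\sigma=(f_\ell(u)-f_\ell(v))^2+(f_{\ell-1}(u)-f_{\ell-1}(v))^2.$$

**Lemma 7.** The following hold for any sequence of evaluations and corrections and any dataset $x$.

(a) In every evaluation, $|q(x)-f_L|\le\gamma+\sum_{\ell}\max_sz_{\ell,s}(x)$.

(b) The gaps $z_{\ell,s}(x)$ of the corrections at level $\ell$ sum to at most $\frac\tau2h_{\ell+1}+\tau HC_\ell$, where $C_\ell=1$ for $\ell<L$ and $C_L=2^{L-1}$.

(c) If $h_1\le4H$, then for every pair $u\ne v$ the sensitivities of all corrections sum to at most $12LH\kappa(u,v)$.

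*Proof.* (a) The gaps telescope:
$$\sum_\ell z_{\ell,s}(u)=s(q(u)-f_L)+\gamma(f_L^2-q(u)^2)\ge s(q(u)-f_L)-\gamma.$$
Average over the records of $x$ and take $s$ to be the sign of $q(x)-f_L$.

(b) Let $\ell<L$ and consider the first sum in Lemma 6 for level $\ell$. Each correction at level $\ell$ contributes its gap at $u$. Each correction at level $\ell+1$ contributes at least $-\tau/2$, because $0\le\phi_0\le\tau/2$. Average over the records of $x$ and use $1/\gamma=\tau H$.

At level $L$, concavity shows that an update multiplies $\sum_u\pi(u)$ by at most $e^{-\gamma\phi(f_L)}$. This sum starts at $|\mathcal X|$ and is always at least $\pi(u)$. So the gaps at any $u$ sum to at most $\ln|\mathcal X|/\gamma\le\tau H2^{L-1}$.

(c) Group the terms by the index $j$ of the function $f_j$. The terms with $j=0$ sum to at most $h_1$, and those with $j=L$ vanish. For $1\le j<L$, the terms come from the corrections at levels $j$ and $j+1$. These are exactly the updates of level $j$, so Lemma 6 bounds their sum by $12H\kappa(u,v)$. The total is at most $4H+12(L-1)H\kappa(u,v)\le12LH\kappa(u,v)$. ∎

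### 4.3 Privacy Accounting

Both mechanisms access the data only through coin flips. A coin with *logit* $y$ lands heads with probability $e^y/(1+e^y)$.

**Lemma 8.** Consider a process that flips a bounded number of coins, with all its other decisions determined by earlier outcomes. Given those outcomes, let coin $j$ have logit $y_j$ under $P$ and $y_j'$ under $P'$. Put $\theta_j=|y_j-y'_j|$.

(a) If $\sum_j\theta_j^2\le V$ on every transcript, then $D_\lambda(P\|P')\le\lambda V/8$ for all $\lambda>1$.

(b) If $\max_j\theta_j\le\theta$ and $\sum_{j:\text{ heads}}\theta_j^2\le V$ on every transcript, then $D_\lambda(P\|P')\le\lambda V$ for $1<\lambda\le1/(2\theta)$.

*Proof.* Consider one coin, with outcome $o\in\{0,1\}$ and logits $y,y'$. Let $\psi(y)=\ln(1+e^y)$, so that $P(o)=e^{oy-\psi(y)}$. Put $t=\lambda(\lambda-1)(y-y')^2$ and $\tilde y=\lambda y-(\lambda-1)y'$. Let $\tilde P$ be the coin with logit $\tilde y$, and let $\tilde p=\psi'(\tilde y)$ be its probability of heads. Then
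$$P(o)^\lambda P'(o)^{1-\lambda}=e^A\tilde P(o),\qquad A=\psi(\tilde y)+(\lambda-1)\psi(y')-\lambda\psi(y).$$
In the Taylor expansion of $A$ around $y$, the linear terms cancel. Hence $A\le\frac t2\max\psi''$, with the maximum taken between $y'$ and $\tilde y$.

For (a), we have $\psi''\le1/4$, and so
$$\sum_oP(o)^\lambda P'(o)^{1-\lambda}e^{-t/8}\le1.\tag{3}$$

For (b), we have $|\tilde y-y'|\le\lambda\theta\le1/2$ and $t\le1/4$. Since $\psi''\le\psi'$ and $\ln\psi'$ is $1$-Lipschitz, $A\le\frac{\sqrt e}2t\tilde p\le\frac78t\tilde p$. Also,
$$\sum_o\tilde P(o)e^{-to}=1-\tilde p(1-e^{-t})\le e^{-\frac78t\tilde p}.$$
Therefore
$$\sum_oP(o)^\lambda P'(o)^{1-\lambda}e^{-to}\le1.\tag{4}$$

Apply (3) or (4) at each node of the tree of outcomes, working from the leaves to the root. This shows that the sum over transcripts of $P^\lambda P'^{1-\lambda}$, each multiplied by the product of its exponential factors, is at most $1$. That product is at least $e^{-\lambda(\lambda-1)V/8}$ in case (a) and at least $e^{-\lambda(\lambda-1)V}$ in case (b). ∎

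### 4.4 Warmup: Average Error via Random Corrections

A mechanism that *halts* answers $0$ to the current query and to all later ones.

> **Algorithm 1.** Let $R=\lceil2^LH/k\rceil$, $K=kR$, and $p_\ell=2^{\ell-1}H/K$, so that $\sum_\ell p_\ell\le1$. For each query, perform $R$ rounds of the following.
>
> 1. Evaluate the query and record $f_L$.
> 2. Select at most one level, choosing $\ell$ with probability $p_\ell$.
> 3. If $\ell$ is selected, flip a coin with logit $(z_{\ell,1}(x)-z_{\ell,-1}(x))/\tau$. Make the correction $(\ell,1)$ on heads and $(\ell,-1)$ on tails.
> 4. Halt if $h_1>3H$.
>
> Answer with the mean of the $R$ recorded values.

*Proof of Theorem 4.*

**Privacy.** Fix the selected levels, which do not depend on the data. The tower and the analyst's view are then functions of the coin outcomes. The logit equals $2(f_{\ell-1}(x)-f_\ell(x))/\tau$. So when $u$ is replaced by $v$, we have $\theta_j^2\le8\sigma/(\tau n)^2$, where $\sigma$ is the sensitivity of the ensuing correction.

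On every transcript, $h_1\le3H+1\le4H$. By Lemma 7(c), we may apply Lemma 8(a) with
$$V=\frac{96LH\kappa(u,v)}{\tau^2n^2}=\frac{96L^4\kappa(u,v)}{\gamma^4n^2}.$$
This suffices, because $V/8\le\frac12\varepsilon(u,v)^2$.

**Utility.** First omit step 4. Let $m_{\ell,t}$ be the value of $\max_sz_{\ell,s}(x)$ in round $t\in[K]$. It is determined before that round's level is selected. If the two gaps differ by $\Delta$, the coin picks the smaller one with probability at most $e^{-\Delta/\tau}$. The expected shortfall is thus at most $\Delta e^{-\Delta/\tau}\le\tau$.

We have $\mathbb E h_{\ell+1}\le2p_\ell K$ and $HC_\ell\le p_\ell K$. Taking expectations in Lemma 7(b) gives
$$p_\ell\sum_{t=1}^K(\mathbb E m_{\ell,t}-\tau)\le2\tau p_\ell K,\qquad\text{so}\qquad\frac1K\sum_{t=1}^K\mathbb E m_{\ell,t}\le3\tau.$$
By Lemma 7(a) and convexity, the average error is at most $\gamma+3L\tau=4\gamma$.

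Without step 4, the final $h_1$ is binomial with mean $H$. By Chebyshev's inequality, step 4 changes the execution with probability at most $1/(4H)\le\gamma$. The average error is therefore at most $5\gamma=\alpha$. ∎

### 4.5 Maximum Error via Threshold Tests

To make every answer accurate, we test every gap and pay only for the tests that lead to a correction.

> **Algorithm 2.** For each query:
>
> 1. Evaluate the query.
> 2. For each $(\ell,s)\in[L]\times\{\pm1\}$ in a fixed order, flip a coin with logit $b\,(2z_{\ell,s}(x)/\tau-3)$. Stop at the first head.
> 3. If there is no head, answer $f_L$.
> 4. Otherwise make the correction $(\ell,s)$ corresponding to the head. Halt if $h_\ell>3\cdot2^{\ell-1}H$, and return to step 1 if not.

*Proof of Theorem 5.* On every transcript, $h_\ell\le3\cdot2^{\ell-1}H+1\le2^{\ell+1}H$. So there are at most $2^{L+2}H$ corrections, and at most $2L(k+2^{L+2}H)=\beta e^b$ coin flips.

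**Privacy.** The tower and the analyst's view are again functions of the coin outcomes. Since $\phi_s$ is $1.4$-Lipschitz, replacing $u$ by $v$ changes a logit by
$$\theta_j\le\frac{2.8\,b}{\tau n}\big(|f_\ell(u)-f_\ell(v)|+|f_{\ell-1}(u)-f_{\ell-1}(v)|\big).$$
Thus $\theta_j\le6b/(\tau n)=1/(2\omega)$ for every coin. Each head causes a correction, whose sensitivity $\sigma$ satisfies $\theta_j^2\le16b^2\sigma/(\tau n)^2$. By Lemma 7(c), we may apply Lemma 8(b) with
$$V=\frac{192\,b^2L^4\kappa(u,v)}{\gamma^4n^2}\le\tfrac12\varepsilon(u,v)^2.$$

**Utility.** Call a flip *bad* if it lands heads although $z_{\ell,s}(x)\le\tau$, or tails although $z_{\ell,s}(x)\ge2\tau$. Given the past, a flip is bad with probability at most $e^{-b}$. So with probability at least $1-\beta$ no flip is bad, which we now assume.

Every correction then has gap greater than $\tau$. By Lemma 7(b), at all times
$$h_L\le2^{L-1}H\qquad\text{and}\qquad h_\ell\le\tfrac12h_{\ell+1}+H\quad(\ell<L).$$
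Downward induction gives $h_\ell\le(2^{\ell-1}+2)H\le3\cdot2^{\ell-1}H$, so the mechanism never halts. Whenever it answers, all gaps are below $2\tau$. By Lemma 7(a), the error is at most $\gamma+2L\tau=3\alpha/5$. ∎

### 4.6 Lower Bound

**Theorem 9.** Suppose that a mechanism answers $k\ge\log|\mathcal X|$ queries with average error at most $1/16$, and is $\varepsilon$-$\nabla$CDP up to some order $\omega>1$. Then $n\ge\Gamma(\varepsilon)/9$. In particular, $162n^2\varepsilon^2$ is a code length.

The bound holds even for non-adaptive queries. It also applies to mechanisms with maximum error $\alpha$ and failure probability $\beta$, provided that $\alpha+\beta\le1/16$.

*Proof.* Choose a ball $B=B(u,\rho)$ attaining $\Gamma(\varepsilon)$, and let $m=\lfloor\log|B|\rfloor\ge\frac12\log|B|$. Identify $2^m$ elements of $B$ with $\{\pm1\}^m$. Draw $p$ uniformly from $[-1,1]^m$, and draw the entries $x_{ij}\in\{\pm1\}$ independently with mean $p_j$. Let $\bar x_j=\frac1n\sum_ix_{ij}$.

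Ask the $m$ coordinate queries cyclically, extending them by zero to other records. The complete cycles contain at least $k/2$ queries. Averaging and rescaling their answers gives $a\in[-1,1]^m$ with
$$\sum_j\mathbb E|a_j-\bar x_j|\le m/4.$$

Put $Z_i=\sum_ja_j(x_{ij}-p_j)$. Differentiating the law of the data gives
$$\mathbb E\Big[a_j\sum_i(x_{ij}-p_j)\,\Big|\,p\Big]=(1-p_j^2)\,\frac{\partial}{\partial p_j}\mathbb E[a_j\mid p].$$
Integrate by parts in $p_j$ and use $\mathbb E[p_j\bar x_j]=1/3$ to obtain
$$\sum_i\mathbb EZ_i=2\sum_j\mathbb E[p_ja_j]\ge\frac{2m}3-\frac m2=\frac m6.$$

Now condition on $p$ and on all records other than $x_i$. Let $Q$ be the law of $a$ when $x_i$ is replaced by $u$. Privacy, with $\lambda\to1$, shows that the law of $(x_i,a)$ has KL divergence at most $\rho^2/2$ from the product of the law of $x_i$ with $Q$. Under this product, Hoeffding's lemma gives $\mathbb Ee^{tZ_i}\le e^{t^2m/2}$. By the Donsker–Varadhan inequality, under the true law,
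$$t\,\mathbb EZ_i\le\rho^2/2+t^2m/2.$$
Taking $t=\rho/\sqrt m$ yields $\mathbb EZ_i\le\rho\sqrt m$. Hence $n\ge\sqrt m/(6\rho)\ge\Gamma(\varepsilon)/9$. The last claim is Lemma 3(a) with $G=9n$. ∎

We can now answer both parts of our question.

**Corollary 10.** Consider $k\ge\log|\mathcal X|$ adaptive queries with average error $\alpha\le1/16$.

(a) For every privacy metric $\varepsilon$, the least sample size $n^*$ under $\varepsilon$-$\nabla$CDP satisfies
$$\Gamma(\varepsilon)/9\ \le\ n^*\ \le\ \big\lceil180L^2\,\Gamma(\varepsilon)/\alpha^2\big\rceil.$$

(b) If each of $\varepsilon_1,\dots,\varepsilon_N$ is attainable with $n$ records, then one mechanism with $n$ records attains $O\big(L^2\alpha^{-2}\sqrt{\log 2N}\big)\cdot\min_j\varepsilon_j$.

*Proof.* For (a), combine Theorem 9 with Theorem 4 for $\kappa=2\Gamma(\varepsilon)^2\varepsilon^2$. For (b), each $\kappa_j=162n^2\varepsilon_j^2$ is a code length. By Lemma 3(b), Theorem 4 applies to $\log N+\min_j\kappa_j$, which is at most $\log(2N)\min_j\kappa_j$. ∎

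## 5 Applications

We state the first three applications for average error. Theorem 5 gives their maximum-error versions.

**All granularities at once.** On $\{0,1\}^d$, let $\kappa(u,v)=r+\log\binom dr$, where $r=\|u-v\|_0$. The Kraft sum is $\sum_{r=1}^d2^{-r}<1$. One mechanism therefore protects changes of up to $r$ attributes with parameter
$$O\Big(\frac{\log^2d\cdot\sqrt{r\log(2d/r)}}{\alpha^2n}\Big),\qquad r=1,\dots,d.$$
A Hamming ball of radius $r$ has at least $\max\{2^r,(d/r)^r\}$ points. By Theorem 9, each of these parameters is within $O(\log^2d)$ of optimal at small constant $\alpha$. In particular, $O(\sqrt d\log^2d)$ records give a per-person parameter of $1$ together with a per-attribute parameter of $O(\sqrt{\log d/d})$.

**Unequal budgets.** Suppose that bit $j$ must have parameter $\varepsilon_j$, where $\varepsilon_1\le\dots\le\varepsilon_d$. This extension was suggested in [GKMS22]. Take $\kappa(u,v)=\sum_{j:u_j\ne v_j}2\log(j+1)$, whose Kraft sum is
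$$\prod_j\big(1+(j+1)^{-2}\big)-1\le e^{\pi^2/6-1}-1<1.$$
Let $G=\max_j\sqrt{\log(j+1)}/\varepsilon_j$. Then $O(G\log^2d/\alpha^2)$ records suffice. Conversely, $G/9$ records are necessary, since a ball of radius $\varepsilon_j$ has at least $j+1$ points.

**Secrets repeated across attributes.** Take any family of edits $e:\mathcal X\to\mathcal X$, including the constant maps, and name them by a prefix-free code. Let $K(v\mid u)$ be the length of the shortest name of an edit taking $u$ to $v$. Then $\max\{K(v\mid u),K(u\mid v)\}$ is a code length.

For example, let a record list $d$ locations from a set of size $m$, and include the edits that swap two locations throughout the record. These can be named with $O(\log m)$ bits. Moving a person's home to a previously unvisited address then has parameter $O(L^2\sqrt{\log m}/(\alpha^2n))$, even if it changes most attributes. Group privacy for a per-attribute guarantee would give only about $d\varepsilon_0$.

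### 5.1 Maximum Error at All Rényi Orders

For per-attribute privacy, a small amount of randomized response removes the restriction on the order in Theorem 5.

**Theorem 11.** Let $\mathcal X=\{0,1\}^d$ with $d\ge2$, and let $\varepsilon_0\le1$. There is a mechanism that answers $k$ adaptive queries with maximum error $\alpha$ with probability at least $1-2\beta$, using
$$n=O\left(\Big(\frac{\log^{2.5}d}{\alpha^2\varepsilon_0}+\frac{\log d\cdot\log(d/\alpha)}{\alpha\varepsilon_0^2}\Big)\log\frac{kd}{\alpha\beta}\right)$$
records. It is $\varepsilon$-$\nabla$CDP for $\varepsilon(u,v)=\varepsilon_0\sqrt{\|u-v\|_0}$, and hence $\varepsilon_0$-$\nabla_0$CDP.

Applied to a fixed workload, this gives a true maximum-error guarantee of the kind requested in [GKMS22], although the second term is quadratic in $1/\varepsilon_0$.

*Proof.* Flip each bit of the dataset independently with probability $\gamma/d$. Then run Algorithm 2 with $\kappa(u,v)=\|u-v\|_0\log(2d)$, whose Kraft sum is $(1+\frac1{2d})^d-1<1$. Take
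$$n\ge\max\Big\{\frac{500\,bL^2\sqrt{\log(2d)}}{\alpha^2\varepsilon_0},\ \frac{120\,bL\ln(d/\gamma)}{\alpha\varepsilon_0^2}\Big\}.$$

**Privacy.** Let $r=\|u-v\|_0$. For a fixed pattern of flips, the two datasets still differ in $r$ bits of one record. So Theorem 5 gives $D_\lambda\le\frac\lambda2\varepsilon_0^2r$ for $\lambda\le\omega$. For $\lambda>\omega$, randomized response and post-processing give
$$D_\lambda\le r\ln(d/\gamma)\le\tfrac\omega2\varepsilon_0^2r\le\tfrac\lambda2\varepsilon_0^2r.$$

**Utility.** Each record is altered with probability at most $\gamma$. By the Chernoff bound, at most $2\gamma n$ records are altered, except with probability $e^{-\gamma n/3}\le\beta$. In that case every query moves by at most $2\gamma$, and the total error is at most $3\alpha/5+2\gamma=\alpha$. ∎

## 6 Discussion

**Interpretation.** For arbitrary counting queries, the cost of protecting a change is governed by how many other changes must be protected equally well. The number of attributes it touches matters only through that count. A curator who is unsure how to divide records into attributes can protect $N$ different divisions together, by adding $\log N$ to the code length.

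**Combining guarantees.** Corollary 10(b) fails for general tasks. Consider distinguishing the all-zero dataset from one with $n/\sqrt d$ copies of $1^d$ and all other records equal to $10^{d-1}$. A Gaussian count of first bits does this with per-person parameter $O(1/n)$. A Gaussian count of all bits does it with per-attribute parameter $O(1/(n\sqrt d))$.

However, the two datasets are joined by $n/\sqrt d$ record changes and at most $n$ bit flips. By group privacy, a mechanism with both guarantees has parameter $O(1/\sqrt d)$ between them. It therefore cannot distinguish them when $d$ is large.

**Limitations.** A change is cheap only if it can also be undone briefly. Erasing a detailed record is not such a change, so membership is still governed by the per-person parameter. Our accuracy guarantees concern the dataset and do not assert generalization to a population. Finally, the mechanisms solve linear systems indexed by $\mathcal X$. Like PMW, they use a number of arithmetic operations polynomial in $|\mathcal X|$, which is exponential in $d$.

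## 7 Conclusion

For every privacy metric, we have determined the sample complexity of adaptive counting queries under concentrated partial DP, at constant average error and up to a factor $O((\log\log|\mathcal X|)^2)$. Small per-attribute parameters require no structure in the queries. They are also compatible with nearly optimal protection of larger changes, up to the whole record.

**Further work.** We do not know whether the factor $L^2$ is necessary, or whether Theorem 5 holds at all Rényi orders with the same sample size. Our analysis controls sums of squared sensitivities and so does not give pure partial DP. It would be interesting to know whether $\mathrm{polylog}(d,k)$ records suffice for adaptive queries under pure per-attribute privacy.
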